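# When Dynamic Pricing Flattens the Load of an Electric Vehicle Charging Facility

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under a fixed tariff, a charging facility with Poisson arrival rate $\lambda$ needs power and parking reserves of order $\sqrt\lambda$. We study how far these reserves fall when the tariff quoted to each user depends on the history of the facility. Demands and stays are bounded, their statistics are known, every user is served, and charging rates are fixed on arrival. The answer depends on the common zeros of explicit transforms of the available tariffs. Suppose that charging times have densities, that the mean charging rate responds to the tariff, and that no such zero lies in the closed right half-plane. Then randomized pricing attains confidence $1-\gamma$ with a power reserve of $O(\eta^{-1}\log(1/\gamma))$, independent of $\lambda$, while quoting any preferred tariff with probability at least $1-\eta$. A lower bound on the mean overload matches this order as $\lambda\to\infty$. If a zero lies in the open right half-plane, every policy has power fluctuations of order at least $\sqrt\lambda$. In the zero-free case we determine exactly when bounded power variance is compatible with occupancy variance $O(\lambda)$. For every tariff family, we also find the exact first-order tradeoff between the two variances.

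## 1 Introduction

A charging facility for electric vehicles (EVs) buys its parking spots and its grid connection before it knows who will come. If users arrive at rate $\lambda$ and request energy $\bar x$ on average, the connection must carry $\lambda\bar x$ whatever the prices are. Prices can only change the *reserve* needed above this mean. We ask how small they can make it, and at what cost in parking.

In [13], Santoyo, Nilsson and Coogan model a facility whose users choose a service level or a deadline on arrival, extending [11]. They give tail bounds for occupancy and power under a fixed tariff, and show by example that relieving one resource burdens the other. The paper [10] finds the scheduler of least load variance among those that treat each job separately, and that variance is proportional to $\lambda$. For centralized schedulers, it relates the variance of the load to that of the unfinished work. In [8], identical loads with periodic arrivals emulate a battery through continual adjustment of their power. The paper [9] controls a fixed population of loads by randomization, and notes that its linearized example is minimum phase. In [5] and [2], dynamic prices beat square-root losses for queues and reusable resources by turning customers away. Here the facility can neither refuse a user nor revise a rate, so lowering the present load always raises the future load.

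The contributions of this paper are as follows. First, under the regularity and zero conditions stated in the abstract, we construct a pricing policy whose power reserve does not grow with $\lambda$ (Theorem 1). Second, we prove converses that cover all causal policies (Theorem 2). They show that the order of this reserve is optimal for the mean overload in large facilities, and that a zero in the open right half-plane restores the square-root law. They also show that, for certain tariff families, bounded power variance forces occupancy fluctuations of order $\lambda$. Third, we compute the asymptotically optimal weighted sum of the two variances for any tariff family (Theorem 3). Lastly, we apply the results to the tariffs of [13].

It is classical that right-half-plane zeros limit linear regulation [1, 12]. Linear theory at the diffusion scale does not distinguish a reserve of order one from any other $o(\sqrt\lambda)$ reserve. Here the control saturates, the noise depends on the control, and energy conservation forces a zero at the origin. To our knowledge, no size-independent reserve was previously known for this model.

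Section 2 formulates the problem, Section 3 gives the main results, Section 4 treats specific tariffs, and Section 5 concludes. The Appendix proves three supporting propositions.

### 1.1 Notation

We write $[z]_+=\max(z,0)$. Functions of time vanish at negative times, $*$ denotes convolution, and $\hat g$ is the Laplace transform of $g$. The total variation of a measure $\nu$ is $\|\nu\|$. For a process $Y$,
$$\langle Y\rangle=\limsup_{t\to\infty}\frac1t\int_0^t\mathbb E\,Y(u)\,du .$$
The positive constants $c$ and $C$ may change from line to line. They depend on the user distribution, the tariff family and the bounds in Assumption 2, but never on $\lambda$ or on the parameters $\eta$, $b$, $y$ below.

## 2 Charging Facility Model with Dynamic Tariffs

User $j$ arrives at time $a_j$ with type $\theta_j=(x_j,\alpha_j,\xi_j)$. The components are the energy demand, the value of time and the desired stay. The facility is empty at time $0$.

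**Assumption 1 (Users).** Arrivals form a Poisson process of rate $\lambda$. Types are bounded and i.i.d. with law $\mu$, and $0<x_{\min}\le x\le x_{\max}$. The operator knows $\lambda$ and $\mu$. We write $\bar x=\mathbb E x$.

### 2.1 Tariffs

A tariff $p$ determines, through the user's choice, a charging time $\tau_p(\theta)$, a constant rate $r_p=x/\tau_p$ and a stay $\sigma_p(\theta)$. The two models of [13] are examples.

- In the *defined service level* (DSL) model, the user picks the level $\ell$ that minimizes $xV^\ell+\alpha[x/R^\ell-\xi]_++F[\xi-x/R^\ell]_+$. Here $R^\ell$ is a rate, $V^\ell$ a price per kWh and $F$ a parking fee. Then $\tau=x/R^\ell$ and $\sigma=\max(\xi,\tau)$.
- In the *prescribed deadline* (PD) model, the user picks the deadline $u\ge\xi$ that minimizes $P(x,u)+\alpha(u-\xi)$, where $P$ is the price. Then $\tau=\sigma=u$.

Let $\mathcal P$ be the family of tariffs that the operator may use.

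**Assumption 2 (Tariffs).** The maps $\tau_p(\theta)$ and $\sigma_p(\theta)$ are jointly measurable. Every tariff satisfies $r_p\le R^{\max}$ and $\tau_p\le\sigma_p\le T$ for fixed constants $R^{\max}$ and $T$.

In particular, $\tau_p\ge\tau_{\min}:=x_{\min}/R^{\max}$.

### 2.2 Pricing Policies

Let $\mathcal F_t$ contain the arrival times, types and tariffs of all users up to time $t$, together with any independent randomness. A *policy* is a predictable process $\pi_t$ of probability measures on $\mathcal P$. A user arriving at time $t$ is quoted one tariff, drawn from $\pi_t$. The point process $\Pi$ of triples $(a_j,p_j,\theta_j)$ has compensator $\bar\Pi=\lambda\,da\,\pi_a(dp)\,\mu(d\theta)$. We put $M=\Pi-\bar\Pi$.

A *profile* is a function $\kappa_p(t;\theta)$ of the time since arrival. The profiles of power, occupancy and undelivered energy are
$$h_p(t)=r_p1_{[0,\tau_p)}(t),\qquad n_p(t)=1_{[0,\sigma_p)}(t),\qquad w_p(t)=[x-r_pt]_+1_{\{t\ge0\}} .$$
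Their sums over users are $Q(t)$, $N(t)$ and $W(t)$. For any profile,
$$\sum_j\kappa_{p_j}(t-a_j;\theta_j)=X_\kappa(t)+\lambda\int_0^t\!\!\int\mathbb E\kappa_p(t-a)\,\pi_a(dp)\,da, \tag{1}$$
where $X_\kappa(t)=\int\kappa_p(t-a;\theta)\,dM$. With $S(t)=\sum_{a_j\le t}x_j-\lambda\bar xt$, energy conservation reads
$$W(t)=S(t)-\int_0^t(Q-\lambda\bar x)\,du,\qquad X_w(t)=S(t)-\int_0^tX_h\,du. \tag{2}$$
Each of $Q,N,W$ is at most a constant times the number of arrivals in $(t-T,t]$. Their exponential moments are therefore bounded in $t$. By (2), the time average of $\mathbb EQ$ tends to $\lambda\bar x$ under every policy.

**Fact 1.** If $H$ is predictable, $|H|\le C_0$ and $\int H^2d\bar\Pi\le\mathcal V$ almost surely, then $\mathbb E\exp(\beta\int H\,dM)\le\exp(e^{C_0}\beta^2\mathcal V)$ for $|\beta|\le1$.

This follows from the standard supermartingale $\exp\big(\beta\int H\,dM-\int(e^{\beta H}-1-\beta H)\,d\bar\Pi\big)$. In particular, if $|\kappa_p(\cdot\,;\theta)|$ is dominated by one bounded integrable function, then under every policy
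$$\mathbb E\,e^{\beta X_\kappa(t)}\le e^{C\beta^2\lambda},\qquad|\beta|\le1. \tag{3}$$

### 2.3 Guarantees on Power and Parking

Define the long-run variances
$$V_Q=\langle(Q-\lambda\bar x)^2\rangle,\qquad V_N=\inf_{m\in\mathbb R}\langle(N-m)^2\rangle .$$
A fixed tariff gives $V_Q=\lambda\mathbb E[xr_p]$ and $V_N=\lambda\mathbb E\sigma_p$. Its fluctuations are asymptotically Gaussian, so it needs reserves of order $\sqrt\lambda$.

**Problem Statement 1.** Given $\mathcal P$, determine how small a policy can make the power and parking reserves, and which pairs $(V_N,V_Q)$ it can attain when $\lambda$ is large.

## 3 Main Results

We first describe how the load responds to a change of tariff. We then construct the policy, prove the converses, and compute the variance tradeoff. Assumptions 1 and 2 hold throughout.

### 3.1 Response to a Change of Tariff

For $p,q\in\mathcal P$, define
$$G_p(s)=\mathbb E\,\frac{r_p(1-e^{-s\tau_p})}{s},\qquad\Delta_{pq}(s)=\frac{G_p(s)-G_q(s)}{s}.$$
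Since $G_p(0)=\bar x$ for every $p$, both functions are entire, and $\Delta_{pq}(0)=\frac12\mathbb E[x\tau_q-x\tau_p]$.

**Definition 1.**

- A *zero* of $\mathcal P$ is a point $s\in\mathbb C$ at which every $\Delta_{pq}$ vanishes.
- $\mathcal P$ is *regular* if every $\tau_p$ has a density and $\mathbb Er_p$ is not constant on $\mathcal P$.
- $\mathcal P$ is *coupled* if there are constants $\beta_0,\beta_1$ with $\frac12\mathbb E[x\tau_p]=\beta_0+\beta_1\mathbb E\sigma_p$ for all $p\in\mathcal P$.

At a zero $s$, no tariff can change a user's expected load discounted at the complex rate $s$. In a coupled family, the mean undelivered energy is an affine function of the mean occupancy.

**Proposition 1.** *Let $\mathcal P$ be regular, with no zero in $\operatorname{Re}s\ge0$. There are tariffs $p_1,\dots,p_K\in\mathcal P$, real measures $\varphi_k$ on $[0,\infty)$ and $c_0\in(0,1]$ such that*
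$$\sum_k\varphi_k=0,\qquad\|\varphi_k\|\le\frac1K,\qquad\sum_k\hat\varphi_kG_{p_k}=\frac{c_0s}{(s+1)^2}. \tag{4}$$
*If $\mathcal P$ is not coupled, they can be chosen so that, for some finite measure $\nu$ on $[0,\infty)$,*
$$\sum_k\hat\varphi_k\,\mathbb E\hat n_{p_k}=\hat\nu(s)\,\frac{c_0s}{(s+1)^2}. \tag{5}$$

The proof is in Appendix A.1.

### 3.2 A Power Reserve Independent of Facility Size

Let $p_0$ be any tariff satisfying Assumption 2, such as the one that maximizes revenue. It need not belong to $\mathcal P$.

**Theorem 1.** *Let $\mathcal P$ be regular, with no zero in $\operatorname{Re}s\ge0$. There is a constant $C$ with the following property. For all $\lambda>0$, $\eta\in(0,1]$ and $y\ge1$, some policy on $\mathcal P\cup\{p_0\}$ quotes $p_0$ with probability at least $1-\eta$ at all times and satisfies the following statements.*

1. *The total power obeys*
$$\Big\langle\big[\,|Q-\lambda\bar x|-Cy/\eta\,\big]_+^2\Big\rangle\le\eta^{-2}e^{-y}.$$
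2. *If $\mathcal P$ is not coupled, then for some $m$ with $|m-\mathbb E\sigma_{p_0}|\le\eta T$,*
$$\Big\langle\big[\,|N-\lambda m|-C(\sqrt{\lambda y}+y/\eta)\,\big]_+^2\Big\rangle\le(\lambda+\eta^{-2})e^{-y}.$$

For $\gamma\le1/e$, take $y=\log(1/\gamma)$. By Chebyshev's inequality, the capacity
$$\mathcal R=\lambda\bar x+(C+1)\,\eta^{-1}\log(1/\gamma)$$
is exceeded with long-run probability at most $\gamma$, for every $\lambda$. If $\mathcal P$ is not coupled, the same holds for $\mathcal M=\lambda m+(C+1)(\sqrt{\lambda y}+y/\eta)$ parking spots. Taking $\eta=y=1$ gives $V_Q=O(1)$ and, in the uncoupled case, $V_N=O(\lambda)$ as $\lambda\to\infty$.

The policy works on two time scales. A slow virtual backlog $Z$ stores the fluctuations of the requested energy and releases them gradually. A fast saturating feedback, of sliding-mode type [14], makes the load follow that release. The policy only needs to measure $Q$ and $W$.

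**Proof.** *Step 1: the policy.* Take $p_k,\varphi_k,c_0$ from Proposition 1. Given a predictable signal $v(t)\in[-1,1]$, quote $p_0$ with probability $1-\eta$, and quote $p_k$ with probability
$$\eta\big(1/K+(\varphi_k*v)(t)\big),\qquad k=1,\dots,K.$$
By (4), this is a probability distribution.

Let $\mathcal E$ denote convolution with $e^{-t}1_{\{t\ge0\}}$, and put
$$\Lambda=c_0\eta\lambda,\qquad U=\Lambda\,\mathcal Ev,\qquad\tilde Q=X_h+(1-\mathcal E)U .$$
The operator $(1-\mathcal E)\mathcal E$ has transfer function $s/(s+1)^2$. Hence (1) and (4) give $Q(t)-\lambda\bar x=\tilde Q(t)$ for $t\ge T$.

Fix $b$ with $C_*/\eta\le b\le\lambda$, where $C_*$ is the constant of Proposition 5. Larger values of $b$ are treated in Step 4. Put $\rho=b/4$ and $\Gamma=\rho\Lambda/4$. Define a function $f$ and a process $Z$ by
$$f'=\min\{1,(\rho^2+f^2)/\Gamma\},\quad f(0)=0,\qquad Z(t)=S(t)-\int_0^tf(Z)\,du. \tag{6}$$
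The function $f$ is odd, increasing and 1-Lipschitz. Wherever $f'<1$ we have $f(z)=\rho\tan(\rho z/\Gamma)$, and hence $|z|<2\Gamma/\rho=\Lambda/2$. Therefore
$$|z-f(z)|\le\Lambda/2\quad\text{for all }z. \tag{7}$$

Close the loop with
$$\Psi=U+X_h+Z-X_w,\qquad v(t)=-\operatorname{sat}\big(\eta\Psi(t-)\big),$$
where $\operatorname{sat}$ clips to $[-1,1]$. Between arrivals, $\Psi$ depends on $v$ only through convolutions with bounded kernels. The loop is thus a Volterra equation with a Lipschitz nonlinearity, and it has a unique solution.

*Step 2: decomposition of the load.* By (2) and (6), the process $I=Z-X_w$ is absolutely continuous, with $I(0)=0$ and $I'=X_h-f(Z)$. Hence $(1-\mathcal E)I=\mathcal EI'=\mathcal EX_h-\mathcal Ef(Z)$. Applying $1-\mathcal E$ to the definition of $\Psi$ gives
$$\tilde Q=\mathcal Ef(Z)+(1-\mathcal E)\Psi. \tag{8}$$

*Step 3: the tracking error.* We have $U'=\Lambda v-U$ and $U=\Psi-X_h-Z+X_w$. Therefore
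$$d\Psi=\big(\Lambda v-\Psi+Z-f(Z)\big)\,dt+dX_\kappa,\qquad\kappa(t)=h(t)+\int_0^t(2h-w)\,du .$$
The total variation of $\kappa$ is bounded uniformly in $p$ and $\theta$. By (7), the drift is at most $-\Lambda/2$ while $\Psi>1/\eta$, and at least $\Lambda/2$ while $\Psi<-1/\eta$.

As in [7], integrate from the last time at which $\Psi\le1/\eta$, or $\Psi\ge-1/\eta$ in the second case. Since $\Psi(0)=0$, this gives
$$|\Psi(t)|\le\frac1\eta+\sup_{u\le t}\Big\{|X_\kappa(t)-X_\kappa(u)|-\frac\Lambda2(t-u)\Big\}.$$
Proposition 4 yields $\mathbb E\exp(c\eta|\Psi(t)|)\le C$ for all $t$. By convexity, the same bound holds for $(1-\mathcal E)\Psi$ with $c/2$ in place of $c$. Consequently,
$$\mathbb E\big[\,|(1-\mathcal E)\Psi(t)|-b/2\,\big]_+^2\le C\eta^{-2}e^{-c\eta b}. \tag{9}$$

*Step 4: power.* By (8),
$$[|\tilde Q|-b]_+\le\mathcal E\big[|f(Z)|-b/2\big]_++\big[|(1-\mathcal E)\Psi|-b/2\big]_+ .$$
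Jensen's inequality gives $\langle(\mathcal EY)^2\rangle\le\langle Y^2\rangle$ for any process $Y$. Proposition 5 and (9) therefore show that
$$\big\langle[|\tilde Q|-b]_+^2\big\rangle\le C\eta^{-2}e^{-c\eta b}. \tag{10}$$
If $b>\lambda$, use $v\equiv0$ instead. Then $\tilde Q=X_h$, and (10) follows from (3) with a small constant $\beta$. Thus (10) is attainable for every $b\ge C_*/\eta$. Statement 1 follows with $b=C'y/\eta$ for a large constant $C'$.

*Step 5: parking.* Let $m$ be the mean stay when $v\equiv0$, so that $|m-\mathbb E\sigma_{p_0}|\le\eta T$. By (1) and (5), for $t\ge T$,
$$N-\lambda m=X_n+\nu*(1-\mathcal E)U=X_{n-\nu*h}+\nu*\tilde Q .$$
Apply (3) with $\beta=\min(1,\sqrt{y/\lambda})$ to obtain
$$\mathbb E\big[|X_{n-\nu*h}|-C'y/\beta\big]_+^2\le4(1+\lambda)e^{-(C'-C)y}.$$
Here $y/\beta\le y+\sqrt{\lambda y}$. Also $[|\nu*\tilde Q|-\|\nu\|b]_+\le|\nu|*[|\tilde Q|-b]_+$, whose long-run mean square is at most $\|\nu\|^2$ times the right side of (10). Enlarging $C'$ proves Statement 2. ∎

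### 3.3 Limits That Hold for Every Policy

**Theorem 2.** *The following statements hold for any tariff family $\mathcal P$.*

1. *Fix $\eta\in(0,1]$ and $b>0$. For each $\lambda$, take any policy that quotes $p_0$ with probability at least $1-\eta$ at all times. Then*
$$\liminf_{\lambda\to\infty}\big\langle[Q-\lambda\bar x-b]_+\big\rangle\ge\frac{b}{\exp(2\eta b\bar xT/\mathbb Ex^2)-1}.$$
2. *If $\mathcal P$ has a zero with $\operatorname{Re}s>0$, then for all $\lambda\ge1$, all $b\ge0$ and every policy on $\mathcal P$,*
$$\big\langle[Q-\lambda\bar x-b]_+\big\rangle\ge c\sqrt\lambda-b .$$
3. *Every policy has $V_N\ge\lambda\tau_{\min}$.*
4. *If $\mathcal P$ is coupled, then any policies on $\mathcal P$ with $V_Q=o(\lambda^{2/3})$ satisfy*
$$|\beta_1|\sqrt{V_QV_N}\ge(1-o(1))\,\lambda\,\mathbb Ex^2/2 .$$

The bound in Statement 1 is at least $c\eta^{-1}e^{-C\eta b}$. Theorem 1 attains mean overload at most $\eta^{-1}e^{-y/2}$ with $b=Cy/\eta$. For large $y$, the order of this reserve is therefore optimal in both $y$ and $\eta$.

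Under the hypotheses of Theorem 1, Statement 4 gives a dichotomy. The bounds $V_Q=O(1)$ and $V_N=O(\lambda)$ can hold together if and only if $\mathcal P$ is not coupled. In a coupled family, $V_Q=O(1)$ forces $V_N=\Omega(\lambda^2)$.

**Proof.** (1) The argument adapts the exponential martingale for a Brownian buffer of finite size [4]. Choose $\beta>0$ with $\lambda\mathbb E(e^{\beta x}-1)/\beta=\lambda\bar x+b$. Then $\beta\lambda\le2b/\mathbb Ex^2$.

For $t\ge T$, equation (1) gives $W=w_0+X_w+W_1$, where $w_0$ is constant and $0\le W_1\le\eta\lambda\bar xT$. Put
$$\Phi=e^{\beta(W-w_0)},\qquad Y=Q-\lambda\bar x-b,\qquad\Phi^*=\exp(2\eta b\bar xT/\mathbb Ex^2).$$
The choice of $\beta$ gives $\frac d{dt}\mathbb E\Phi=-\beta\,\mathbb E[\Phi Y]$. So the time average of $\mathbb E[\Phi Y]$ tends to $0$, while that of $\mathbb EY$ tends to $-b$.

Let $\epsilon=\beta\lambda^{3/4}$, which tends to $0$. On the event $|X_w|\le\lambda^{3/4}$ we have $e^{-\epsilon}\le\Phi\le\Phi^*e^\epsilon$. By (3), the complementary event has probability at most $C\exp(-\lambda^{1/4})$, and $(1+\Phi)Y$ has $L^2$ norm $O(\lambda)$. Thus, uniformly in $t\ge T$,
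$$\mathbb E[\Phi Y]\le\Phi^*e^\epsilon\,\mathbb E[Y]_+-e^{-\epsilon}\big(\mathbb E[Y]_+-\mathbb EY\big)+o(1).$$
Averaging gives $(\Phi^*e^\epsilon-e^{-\epsilon})\langle[Y]_+\rangle\ge e^{-\epsilon}b-o(1)$, as required.

(2) Let $z$ be the zero, and put
$$A(t)=\int_t^\infty e^{-z(u-t)}\big(Q(u)-\lambda\bar x\big)\,du .$$
Users who arrived by time $t$ contribute an $\mathcal F_t$-measurable amount. The contribution of later users has compensator $\lambda G_p(z)/z$, which is deterministic because $G_p(z)$ does not depend on $p$. Hence
$$Y:=A(t)-\mathbb E[A(t)\mid\mathcal F_t]=\int_{a>t}e^{-z(a-t)}\,\hat h_p(z;\theta)\,dM .$$
We have $|\hat h_p(z;\theta)|\ge x_{\min}(1-e^{-\tau_{\min}\operatorname{Re}z})/(T|z|)$, so $\mathbb E|Y|^2\ge c\lambda$. Fact 1 with $\beta=\pm\lambda^{-1/2}$, applied to the real and imaginary parts, gives $\mathbb E|Y|^4\le C\lambda^2$. By Hölder's inequality, $2\mathbb E|A(t)|\ge\mathbb E|Y|\ge c\sqrt\lambda$.

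Averaging over $t$ gives $\langle|Q-\lambda\bar x|\rangle\ge c\sqrt\lambda$. Since $Q-\lambda\bar x$ has long-run mean zero, its positive part accounts for half of this. The claim follows.

(3) Every user who arrived in $(t-\tau_{\min},t]$ is present at time $t$. The number of these users is Poisson with mean $\lambda\tau_{\min}$ and is independent of $\mathcal F_{t-\tau_{\min}}$. The rest of $N(t)$ is $\mathcal F_{t-\tau_{\min}}$-measurable.

(4) Use the seminorm $\|Y\|_2=\langle Y^2\rangle^{1/2}$. For any constant $w_0$,
$$\tfrac d{dt}\mathbb E(W-w_0)^2=\lambda\mathbb Ex^2-2\,\mathbb E\big[(W-w_0)(Q-\lambda\bar x)\big].$$
Averaging and using the Cauchy–Schwarz inequality gives a load–backlog inequality of the kind found in [10]:
$$\lambda\,\mathbb Ex^2/2\le\sqrt{V_Q}\,\|W-w_0\|_2. \tag{11}$$
Let $\overline W(t)$ be the average of $W$ over $[t-\ell,t]$, where $\ell=\lambda^{1/3}$. By (2),
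$$\|W-\overline W\|_2\le C\sqrt{\lambda\ell}+\ell\sqrt{V_Q}.$$

Now apply (1) to $\kappa=w-\beta_1n$. Each function $\mathbb E\kappa_p$ is bounded by $C$, is supported on $[0,T]$, and has integral $\beta_0$. The window average of the last term in (1) is therefore $\lambda\beta_0+O(\lambda/\ell)$, where the error comes from arrival times within $T$ of the ends of the window. For every $m$, it follows that
$$\|\overline W-\lambda\beta_0-\beta_1m\|_2\le|\beta_1|\,\|N-m\|_2+C\sqrt\lambda+C\lambda/\ell .$$
Substituting both bounds into (11) and minimizing over $m$ gives
$$\lambda\,\mathbb Ex^2/2\le|\beta_1|\sqrt{V_QV_N}+C\lambda^{2/3}\sqrt{V_Q}+\lambda^{1/3}V_Q .$$
The last two terms are $o(\lambda)$. ∎

### 3.4 The Exact Tradeoff between Parking and Power

Fix a weight $\zeta\in[0,1]$, and let
$$\chi_p=\big(\sqrt{1-\zeta}\,n_p,\ \sqrt\zeta\,h_p\big)\in\mathcal H=L^2([0,\infty);\mathbb R^2).$$
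Let $\mathcal K$ be the closed span of all right shifts of the functions $\mathbb E\chi_p-\mathbb E\chi_q$, for $p,q\in\mathcal P$. It consists of the effects that changes of tariff can produce. Define
$$J(\zeta)=\inf_{p\in\mathcal P}\mathbb E\operatorname{dist}(\chi_p,\mathcal K)^2 .$$

**Theorem 3.** *For every family $\mathcal P$, every $\lambda$ and every policy, $(1-\zeta)V_N+\zeta V_Q\ge\lambda J(\zeta)$. Moreover,*
$$\lim_{\lambda\to\infty}\frac1\lambda\inf_\pi\big\{(1-\zeta)V_N+\zeta V_Q\big\}=J(\zeta).$$

**Proof.** *Lower bound.* Let $\chi_p^\perp$ be the projection of $\chi_p$ on $\mathcal K^\perp$. Consider the $\mathcal H$-valued random variables
$$Y=\int_{a\le t}\chi_p(\cdot-a)\,d\Pi,\qquad Y_t^\perp=\int_{a\le t}\chi_p^\perp(\cdot-a)\,dM .$$
The second is a martingale in $t$, and $\mathbb E\|Y_t^\perp\|^2=\mathbb E\int_{a\le t}\|\chi_p^\perp\|^2d\bar\Pi\ge\lambda tJ(\zeta)$.

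Fix $q\in\mathcal P$, and let $d_a=\int\mathbb E\chi_p\,\pi_a(dp)-\mathbb E\chi_q$. This is an $\mathcal F_a$-measurable element of $\mathcal K$. Up to a deterministic term,
$$Y=\int_{a\le t}\chi_p(\cdot-a)\,dM+\lambda\int_0^td_a(\cdot-a)\,da .$$
By the martingale isometry, the expected inner product of the first term with $Y_t^\perp$ is $\mathbb E\|Y_t^\perp\|^2$. For the second term, the martingale property gives
$$\mathbb E\big(d_a(\cdot-a),Y_t^\perp\big)=\mathbb E\big(d_a(\cdot-a),Y_a^\perp\big)=0 .$$
Indeed, for $a'\le a$ we have $\big(d_a(\cdot-a),\chi_p^\perp(\cdot-a')\big)=\big(d_a(\cdot-(a-a')),\chi_p^\perp\big)=0$, because $\mathcal K$ is invariant under right shifts.

The Cauchy–Schwarz inequality now gives $\mathbb E\|Y-g\|^2\ge\lambda tJ(\zeta)$ for every deterministic $g\in\mathcal H$. Take $g=(\sqrt{1-\zeta}\,m,\sqrt\zeta\,\lambda\bar x)1_{[0,t]}$. On $[0,t]$, $Y$ equals $(\sqrt{1-\zeta}\,N,\sqrt\zeta\,Q)$. The contribution of $(t,t+T]$ is bounded in $t$, and $Y$ vanishes afterwards. Divide by $t$, let $t\to\infty$, and minimize over $m$.

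*Upper bound.* Fix $\epsilon>0$, and choose $q$ with $\mathbb E\operatorname{dist}(\chi_q,\mathcal K)^2<J(\zeta)+\epsilon$. For tariffs $q_k\ne q$, write $d_k=\mathbb E\chi_{q_k}-\mathbb E\chi_q$. Finite sums $\sum_k\psi_k*d_k$ with bounded, compactly supported $\psi_k$ are dense in $\mathcal K$.

Approximate the projection of $\chi_q$ on $\mathcal K$ by a simple function of $\theta$ taking values among these sums. This gives tariffs $q_1,\dots,q_K$ and uniformly bounded functions $\psi_k(\cdot\,;\theta)$ with a common compact support, such that $\chi^*=\sum_k\psi_k*d_k$ satisfies $\mathbb E\|\chi_q-\chi^*\|^2<J(\zeta)+\epsilon$.

Fix $\delta\in(0,1/(2K)]$. Put
$$u_k(t)=\int_{a<t}1_{\{p=q\}}\,\psi_k(t-a;\theta)\,dM,$$
and let $\bar u_k$ be $u_k$ clipped to $[-\delta\lambda,\delta\lambda]$. Quote $q_k$ with probability $\delta-\bar u_k/\lambda$, and quote $q$ otherwise. This loop is well posed for the same reason as in Theorem 1.

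By (1), for $t\ge T$ the vector $(\sqrt{1-\zeta}\,N,\sqrt\zeta\,Q)$ equals its mean under the fixed probabilities $\delta$, plus
$$X_{\chi-1_{\{p=q\}}\chi^*}+\sum_kd_k*(u_k-\bar u_k).$$
The first term has mean square at most $\lambda(J(\zeta)+\epsilon+CK\delta)$. By (3), the mean square of the second tends to $0$ as $\lambda\to\infty$, uniformly in $t$. Let $\lambda\to\infty$, then $\delta\to0$, then $\epsilon\to0$. ∎

**Corollary 1.** *Let $\mathcal P$ be regular. Then $\inf_\pi V_Q=o(\lambda)$ if and only if $\mathcal P$ has no zero with $\operatorname{Re}s>0$. There are finitely many such zeros $z$, and*
$$\lim_{\lambda\to\infty}\frac1\lambda\inf_\pi V_Q=\inf_{p\in\mathcal P}\mathbb E\|\operatorname{Proj}h_p\|^2 .$$
*Here $\operatorname{Proj}$ projects onto the span of the real and imaginary parts of the functions $t^je^{-zt}$, with $j$ less than the common multiplicity of $z$.*

**Proof.** Take $\zeta=1$. By the Beurling–Lax theorem [6], the Laplace transform of the complexification of $\mathcal K$ is $\Theta H^2$. Here $H^2$ is the Hardy space of the right half-plane, and $\Theta$ is the greatest common inner divisor of the functions $G_p-G_q$.

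These functions are entire, so $\Theta$ has no singular factor supported on the imaginary axis. By (12) in Appendix A.1, one of them is asymptotic to a nonzero multiple of $1/s$. Hence $\Theta$ has no delay factor and only finitely many zeros. It is therefore the finite Blaschke product over the zeros $z$, and $\mathcal K^\perp$ is the stated span.

Theorem 3 gives the formula, whose value is $0$ when there are no such zeros. When there is one, Statement 2 of Theorem 2 gives $V_Q\ge c\lambda$. ∎

## 4 Case Studies

We now check the conditions for the tariffs of [13]. In this section, $x$ and $\alpha\ge0$ are independent and have densities.

### 4.1 Quadratic Deadline Tariffs

The PD tariffs of [13] are $P(x,u)=x\big(D(u-\omega)^2+B\big)$.

**Proposition 2.** *Let $(\omega,D)$ range over a nonempty bounded open subset of $(0,\infty)^2$ on which*
$$\omega-\frac{\alpha_{\max}}{2Dx_{\min}}\ge\max\{\xi_{\max},\,x_{\max}/R^{\max}\}.$$
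*This family is regular, has no zeros and is not coupled.*

**Proof.** Every user chooses $\tau=\sigma=\omega-\alpha/(2Dx)$. This variable has a density, and $\mathbb E[x/\tau]$ strictly decreases in $\omega$. So the family is regular.

We have
$$G(s)=\int_0^1e^{-s\omega u}\,\mathbb E\big[xe^{su\alpha/(2Dx)}\big]\,du .$$
If $s\ne0$ were a zero, all derivatives of $G(s)$ in $\omega$ would vanish. The integrand would then be orthogonal to $u^j$ for every $j\ge1$, and so would vanish identically. But it equals $\bar x$ at $u=0$.

Finally, $(\mathbb E\sigma,\mathbb E[x\tau])$ is a linear function of $(\omega,1/(2D))$, with determinant $\mathbb E\alpha\,(\bar x\,\mathbb E[1/x]-1)>0$. Its range is therefore open. Hence $0$ is not a zero and the family is not coupled. ∎

The numerical study in [13] has $x\in[10,100]$, $\alpha\le10$, $\xi\le3.5$, $R^{\max}=50$ and $(\omega,D)=(4,2)$. The inequality in Proposition 2 then reads $3.75\ge3.5$. Both statements of Theorem 1 therefore hold using only tariffs in an arbitrarily small neighborhood of this one, with a constant that depends on the neighborhood.

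### 4.2 Service Levels with Free Parking

Consider the DSL model with $\xi=0$, $F=0$ and at least two levels. A *flat* tariff is one list of prices $V^1<\dots<V^L$ per kWh. A *two-block* tariff applies one list to users whose demand is at most a chosen threshold, and another list to the rest.

**Proposition 3.**

1. *Under flat tariffs, $V_Q=o(\lambda^{2/3})$ implies $\sqrt{V_QV_N}\ge(1-o(1))\lambda\bar x$.*
2. *Suppose the levels are 30 kW and 40 kW, and $x$ is supported sufficiently near some $x_0>0$. Then the flat tariffs have a zero with $\operatorname{Re}s>0$.*
3. *For any rates, the two-block tariffs are regular, have no zeros and are not coupled.*

**Proof.** (1) The user minimizes $V^\ell+\alpha/R^\ell$, so the chosen level is independent of $x$. Hence $\frac12\mathbb E[x\tau]=\frac{\mathbb Ex^2}{2\bar x}\mathbb E\sigma$. Apply Statement 4 of Theorem 2.

(2) Every $s(G_p-G_q)$ is a constant multiple of $\mathbb E\big[40(1-e^{-sx/40})-30(1-e^{-sx/30})\big]$. For $x\equiv x_0$ and $z=e^{-sx_0/120}$, this expression is
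$$10(1-4z^3+3z^4)=10(1-z)^2(1+2z+3z^2).$$
The last factor has roots of modulus $3^{-1/2}$, which give zeros with $\operatorname{Re}s=60\log(3)/x_0>0$. By Hurwitz's theorem, such a zero persists when $x$ is supported near $x_0$.

(3) Take two price lists under which only levels 1 and 2 are chosen, with different probabilities. Switch from one list to the other for the users with $x\le u$. This changes $sG(s)$ by a fixed nonzero multiple of
$$\mathbb E\Big[1_{\{x\le u\}}\Big(R^2(1-e^{-sx/R^2})-R^1(1-e^{-sx/R^1})\Big)\Big].$$
If this vanishes for all $u$, the inner expression vanishes on a set of $x$ of positive measure. By analyticity it vanishes for all $x$, and its second derivative at $x=0$ gives $s=0$.

The same switch changes $\mathbb Er$. It also changes $(\mathbb E\sigma,\mathbb E[x\tau])$ by a nonzero multiple of $(\mathbb E[x1_{\{x\le u\}}],\mathbb E[x^21_{\{x\le u\}}])$, whose direction varies with $u$. Thus $0$ is not a zero and the family is not coupled. Each $\tau_p$ has a density because $x$ does. ∎

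In this model, no policy based on flat prices can combine bounded power variance with occupancy variance $O(\lambda)$. Allowing one demand threshold in the price list makes the combination possible.

## 5 Conclusion

We studied what prices alone can do when every user is served at a rate fixed on arrival. For a regular tariff family, the optimal power variance grows linearly in $\lambda$ if a zero lies in the open right half-plane. It stays bounded if no zero lies in the closed right half-plane. In the latter case, occupancy variance $O(\lambda)$ can be kept at the same time exactly when the family is not coupled.

If the rightmost zeros lie on the imaginary axis, we prove only that the optimal power variance is $o(\lambda)$. The constant in Theorem 1 is not optimized. Unknown or time-varying arrival statistics, and users who time their arrivals strategically, are outside the model.

## A Proofs and Supporting Propositions

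### A.1 Proof of Proposition 1

For $\epsilon>0$, let $\mathfrak B_\epsilon$ be the convolution algebra of measures on $[0,\infty)$ that consist of an atom at $0$ and a density $g$ with $\int e^{\epsilon t}|g|\,dt<\infty$.

**Fact 2** ([3]). The maximal ideals of $\mathfrak B_\epsilon$ are given by evaluating the Laplace transform at a point of $\operatorname{Re}s\ge-\epsilon$ or at $\infty$. Hence finitely many elements whose transforms have no common zero at these points generate the unit ideal.

*Choice of tariffs.* Choose $p,q$ with $\mathbb Er_p\ne\mathbb Er_q$. Since the charging times have densities, the Riemann–Lebesgue lemma gives
$$s^2\Delta_{pq}(s)=\mathbb E[r_p(1-e^{-s\tau_p})]-\mathbb E[r_q(1-e^{-s\tau_q})]\longrightarrow\mathbb Er_p-\mathbb Er_q \tag{12}$$
as $|s|\to\infty$ in $\operatorname{Re}s\ge-1$. So $\Delta_{pq}$ has finitely many zeros in that half-plane.

For each of these zeros with $\operatorname{Re}s\ge0$, add a pair of tariffs whose $\Delta$ does not vanish there. If $\mathcal P$ is not coupled, add at most three more tariffs that already form an uncoupled family. Call the resulting tariffs $p_1,\dots,p_K$. For some $\epsilon\in(0,1)$, the functions
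$$A_k(s)=(s+1)^2\Delta_{p_kp_1}(s),\qquad k=2,\dots,K,$$
have no common zero in $\operatorname{Re}s\ge-\epsilon$ or at $\infty$.

*Proof of (4).* Each $A_k$ is the transform of an element of $\mathfrak B_\epsilon$. This follows from the identity in (12), together with $s\Delta_{pq}=\mathbb E\hat h_p-\mathbb E\hat h_q$ and $\Delta_{pq}=\mathbb E\hat w_q-\mathbb E\hat w_p$.

Fact 2 gives $\psi_2,\dots,\psi_K\in\mathfrak B_\epsilon$ with $\sum_{k\ge2}\hat\psi_kA_k=1$. Taking real parts, we may assume that these measures are real. Put $\psi_1=-\sum_{k\ge2}\psi_k$ and $\varphi_k=c_0\psi_k$. For small $c_0$, this gives (4).

*Proof of (5).* In the uncoupled case, the vector $(A_k(0))_k$ is not a multiple of $(\mathbb E\sigma_{p_k}-\mathbb E\sigma_{p_1})_k$. So there are real numbers $g_k$ with
$$\sum_{k\ge2}g_kA_k(0)=1,\qquad\sum_{k\ge2}g_k(\mathbb E\sigma_{p_k}-\mathbb E\sigma_{p_1})=0 .$$
Before defining $\psi_1$ and $\varphi_k$, replace $\hat\psi_k$ by $g_k+(1-\sum_jg_jA_j)\hat\psi_k$. This preserves the identity $\sum_k\hat\psi_kA_k=1$ and makes $\hat\psi_k(0)=g_k$.

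The function $H=\sum_k\varphi_k*\mathbb En_{p_k}$ then has integral zero, and $\int e^{\epsilon t}|H|\,dt<\infty$. Its primitive is therefore integrable. Its distributional derivative is a finite measure, because each $\mathbb En_p$ has bounded variation. Hence $(s+2+1/s)\hat H/c_0$ is the transform of a finite measure $\nu$, which is (5). ∎

### A.2 Excursions of the Noise against a Drift

**Proposition 4.** *Suppose that a policy uses only the tariffs $p_0,\dots,p_K$, and that each right-continuous profile $\kappa_{p_k}(\cdot\,;\theta)$ has total variation at most $C_0$ on $\mathbb R$. For all $\lambda>0$, $\eta\in(0,1]$ and $t,y\ge0$,*
$$\mathbb P\Big(\sup_{u\le t}\big\{|X_\kappa(t)-X_\kappa(u)|-\tfrac12c_0\eta\lambda(t-u)\big\}>y/\eta\Big)\le Ce^{-cy},$$
*where $c$ and $C$ depend only on $K$, $C_0$ and $c_0$.*

**Proof.** *Increments.* For an interval $I=(u,u']$, let $H_I(a,p,\theta)\le C_0$ be the variation of $\kappa_p(\cdot\,;\theta)$ on $I-a$. Bounding $\pi_a$ by the counting measure and using Fubini's theorem gives
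$$\int H_I\,d\bar\Pi\le(K+1)C_0\lambda|I| .$$
The increment of $X_\kappa$ over $I$ is an integral against $M$ whose integrand is bounded by $H_I$. By Fact 1,
$$\mathbb E\exp\big(\beta(X_\kappa(u')-X_\kappa(u))\big)\le\exp(C\beta^2\lambda|I|),\qquad|\beta|\le1. \tag{13}$$
The variation of $X_\kappa$ on $I$ is at most $\int H_I\,dM+2\int H_I\,d\bar\Pi$. When $|I|=1/\lambda$, Fact 1 shows that the exponential of this variation has expectation at most $C$.

*One block.* Let $d$ be the power of two with $\eta^{-2}\le d<2\eta^{-2}$. Call an interval of length $d/\lambda$ a block. For $1\le2^i\le d$, split a block into $2^i$ equal pieces.

By (13) with $\beta=\pm(2^i/d)^{1/2}$, the increment over a given piece exceeds $y\sqrt d\,2^{-i/4}$ in modulus with probability at most $C\exp(-y2^{i/4})$. Each of the $d$ finest pieces has variation above $y\sqrt d$ with probability at most $C\exp(-y\sqrt d)$. For $y\ge1$, all these probabilities sum to at most $Ce^{-y}$.

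Any point of the block is reached from its left end through at most one piece of each size and part of one finest piece. The oscillation $O$ of $X_\kappa$ on a block therefore satisfies
$$\mathbb P(O>y\sqrt d)\le Ce^{-cy}. \tag{14}$$

*All blocks.* Put $t_j=t-jd/\lambda$ for $j\ge0$. For $u\in[t_{j+1},t_j]$, the drift term is at least $c_0j\sqrt d/2$. Suppose that the supremum exceeds $2y\sqrt d$. Then, for some $j$, either $|X_\kappa(t)-X_\kappa(t_j)|$ or the oscillation on $[t_{j+1},t_j]$ exceeds $(y+c_0j/4)\sqrt d$.

By (13) with $\beta=\pm\epsilon/\sqrt d$, the first event has probability at most $2\exp(-\epsilon y-\epsilon c_0j/4+C\epsilon^2j)$. The second is bounded by (14). Choose a small constant $\epsilon$, sum over $j$, and use $\sqrt d\le\sqrt2/\eta$. ∎

### A.3 Release Rate of the Virtual Backlog

**Proposition 5.** *There is a constant $C_*$ such that, whenever $C_*/\eta\le b\le\lambda$, the process $Z$ in (6) satisfies*
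$$\big\langle[\,|f(Z)|-b/2\,]_+^2\big\rangle\le C\eta^{-2}e^{-c\eta b}.$$

**Proof.** The process $Z$ is Markov, with generator
$$\mathcal A\Phi(z)=\lambda\,\mathbb E\big[\Phi(z+x)-\Phi(z)-x\Phi'(z)\big]-f(z)\Phi'(z).$$
Its moments are finite on bounded time intervals, since $f$ is Lipschitz and the jumps are bounded.

Put $C_1=3e^{x_{\max}}\mathbb Ex^2$ and $c_1=\min(1,1/C_1)$, and let
$$d=c_1\Gamma/\lambda=c_0c_1\eta b/16 .$$
With $C_*=16/(c_0c_1)$, we have $d\ge1$. Since $b\le\lambda$, we also have $\sqrt\Gamma\le\lambda/4$.

Let $Y=\rho^2+f^2$ and $\Phi=Y^d$. The derivative $f'=\min(1,Y/\Gamma)$ is Lipschitz, and $ff''\le2(f')^2$ almost everywhere. Hence
$$\Phi'=2dY^{d-1}ff',\qquad\Phi''\le6d^2Y^{d-1}(f')^2 .$$
Since $f'\le\sqrt{Y/\Gamma}$, both $\log Y$ and $\log f'$ are Lipschitz with constant $2/\sqrt\Gamma$. So $\log\big(Y^{d-1}(f')^2\big)$ is Lipschitz with constant at most $4d/\sqrt\Gamma\le1$. Taylor's formula gives
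$$\mathcal A\Phi\le dY^{d-1}f'\big(C_1\lambda d\,f'-2f^2\big)\le dY^{d-1}f'(\rho^2-f^2),$$
where the second inequality uses $C_1\lambda d\,f'\le C_1c_1Y\le Y$.

Write $g=Y^{d-1}f'$. Since $\Phi\ge0$, Dynkin's formula yields $\langle g(Z)(f(Z)^2-\rho^2)\rangle\le0$. The weight $g$ is nondecreasing in $|f|$. Let $g_1$ be its value at $|f|=\rho$. Wherever $|f|\ge2\rho$, it is at least $(5/2)^{d-1}g_1$. Thus, pointwise,
$$g\,(f^2-\rho^2)\ge(5/2)^{d-1}g_1\,[|f|-2\rho]_+^2-g_1\rho^2 .$$
It follows that $\langle[|f(Z)|-2\rho]_+^2\rangle\le\rho^2(2/5)^{d-1}$. Since $\rho=b/4$ and $d$ is a constant multiple of $\eta b$, this proves the proposition. ∎
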